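# On The Strong Law Of Large Numbers For Integrable Functionals For Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang [15] proved a weak law of large numbers (WLLN) for adaptive Metropolis-Hastings algorithms whose proposal densities are bounded with respect to a finite measure $\lambda$. His functional $g$ must be integrable under both $\lambda$ and the target $\pi$. We remove the $\lambda$-integrability, and obtain the strong law (SLLN) when the adaptation diminishes almost surely. We then treat unbounded spaces. For smooth families with a geometric drift, the SLLN holds for every $g\in L^1(\pi)$ if the parameter increments are $O((\log n)^{-3/2})$. A counterexample shows that this rate is optimal. More precisely, for Gaussian random-walk proposals and the target $e^{-|x|^\beta}$ on $\mathbb R^d$, with $d\ge2$ and $\beta\ge1$, the exact threshold for both laws is $(\log n)^{-3/(2\beta)}$. As an application, the Adaptive Metropolis algorithm satisfies the SLLN for all integrable functionals under the usual assumptions on the target.

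## 1 Introduction

The averages of a positive Harris chain converge for every integrable functional. An adaptive MCMC algorithm changes its kernel in the light of its own history, and the known laws of large numbers for such algorithms cover smaller classes of functionals. We study when the whole of $L^1(\pi)$ can be recovered.

Let $\mathcal X$ be a standard Borel space and $\{P_\gamma\}_{\gamma\in\mathcal Y}$ a measurable family of kernels with stationary distribution $\pi$. An adaptive MCMC is a process $(X_n,\Gamma_n)$, adapted to a filtration $\mathcal G_n$, such that

$$P(X_{n+1}\in A\mid\mathcal G_n)=P_{\Gamma_n}(X_n,A).\tag{1.1}$$

The starting values are fixed but arbitrary. For measurable $g:\mathcal X\to\mathbb R$ put $\bar g_n=n^{-1}\sum_{i=1}^ng(X_i)$. The WLLN (respectively SLLN) states that $\bar g_n\to\pi(g)$ in probability (respectively almost surely). We write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$, and $K$ denotes a finite constant which may change from line to line.

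Our kernels are of Metropolis-Hastings type. The target has a density $w>0$, and the proposals have densities $f_\gamma(x,y)$, with respect to a $\sigma$-finite measure $\lambda$. Proposals falling outside $\mathcal X$ are rejected. Thus

$$P_\gamma(x,dy)=p_\gamma(x,y)\mu(x,dy),\qquad \mu(x,dy)=1_{\{y\ne x\}}\pi(dy)+\delta_x(dy),$$

where $p_\gamma(x,x)=P_\gamma(x,\{x\})$ and

$$p_\gamma(x,y)=\min\Big\{\frac{f_\gamma(x,y)}{w(y)},\frac{f_\gamma(y,x)}{w(x)}\Big\},\qquad y\ne x.\tag{1.2}$$

Both $p_\gamma$ and the measure $\pi(dx)\mu(x,dy)$ are symmetric. Two standard conditions are:

(a) [Simultaneous Uniform Ergodicity] $\sup_{x,\gamma}\|P_\gamma^N(x,\cdot)-\pi\|\to0$ as $N\to\infty$.

(b) [Diminishing Adaptation] $D_n=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0$ in probability.

**Theorem 1.1** (Roberts and Rosenthal [12]; see also [10]). *Under (a) and (b), the law of $X_n$ converges to $\pi$ in total variation, and the WLLN holds for bounded $g$.*

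**Theorem 1.2** (Yang [15, Theorem 4.1]). *Suppose (a) and (b) hold, $\lambda$ is finite, and the $f_\gamma$ are uniformly bounded. Then the WLLN holds if $\pi(|g|)<\infty$ and $\lambda(|g|)<\infty$.*

Yang states compactness and continuity hypotheses in place of (a), and uses them only to obtain (a) [15, Lemma 4.5]. That step needs some regularity of $w$: on $[0,1]$, condition (a) fails for $f_\gamma\equiv1$ and $w(x)=1/(2\sqrt x)$. We therefore assume (a) directly.

Later work handles unbounded spaces through drift conditions. We use the following version.

(c) [Drift and Minorization] $\pi$ has no atoms. There are a measurable $V:\mathcal X\to[1,\infty)$, a set $C$ with $\pi(C)>0$ and $\sup_CV<\infty$, and positive constants $\rho_0<1$, $b$, $\varepsilon$ such that, for all $\gamma$,

$$P_\gamma V\le\rho_0V+b1_C,\qquad p_\gamma(x,y)\ge2\varepsilon\quad\text{for distinct }x,y\in C.$$

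Iterating the drift gives $EV(X_n)\le V(X_0)+b/(1-\rho_0)$ for every adaptive scheme. By Baxendale [4, Theorem 1.1], (c) also gives $\pi(V)<\infty$ and constants $K$ and $r<1$, independent of $\gamma$, with

$$\|P_\gamma^N(x,\cdot)-\pi\|\le Kr^NV(x).\tag{1.3}$$

The strong laws of Andrieu and Moulines [1], Atchadé and Fort [2], Saksman and Vihola [13], and Fort, Moulines and Priouret [6] require $g$ to be dominated by a power of a drift function. For the Adaptive Metropolis algorithm on $\mathbb R^d$, the largest such class we know of is $|g|\le Kw^{-a}$ with $a<1$ [6, Theorem 2.10]. For a standard Gaussian target it excludes the integrable functions $|x_1|^{-1/2}$ and $e^{|x|^2/2}(1+|x|)^{-d-1}$. Atchadé and Fort [3, Remark 2] raise, in their setting, the problem of reaching all integrable functions. A central limit theorem on all of $L^2(\pi)$ is given in [16] for one uniformly ergodic sampler with increasingly rare adaptation.

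We address two questions.

**Question 1.** Can the condition $\lambda(|g|)<\infty$ be removed from Theorem 1.2, and is there a corresponding strong law?

**Question 2.** On an unbounded space, how fast must the adaptation diminish for the law of large numbers to hold on all of $L^1(\pi)$?

Section 2 gives a necessary rate for Question 2. Section 3 answers Question 1 affirmatively. Section 4 contains the main result, Theorem 4.1, which shows that the rate of Section 2 is sufficient.

## 2 A Counterexample

Let $\mathcal Y(c_1,c_2)$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[c_1,c_2]\subset(0,\infty)$, with the Frobenius norm. Let $q_\gamma$ be the $N(0,\gamma)$ density. In this section

$$\mathcal X=\mathbb R^d,\quad w(x)\propto e^{-|x|^\beta},\quad \mathcal Y=\mathcal Y(c_1,c_2),\quad f_\gamma(x,y)=q_\gamma(y-x),\tag{2.1}$$

where $d\ge2$, $\beta\ge1$ and $c_1<1<c_2$. The acceptance probability is $\alpha(x,y)=\min\{1,w(y)/w(x)\}$.

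**Theorem 2.1.** *Let $\delta_n>0$ be nonincreasing, with $\limsup_n\delta_n(\log n)^{3/(2\beta)}=\infty$. There are an adaptive scheme for (2.1), a locally bounded $g\ge0$ with $\pi(g)<\infty$, and integers $N_m\to\infty$ such that*

$$|\Gamma_{n+1}-\Gamma_n|\le\delta_n\ \text{ for all }n,\qquad\Gamma_n\to\mathrm{Id},\qquad\bar g_{N_m}\to\infty\ \text{ in probability}.$$

The scheme uses small changes of covariance to steer many disjoint regions towards one distant ball. We need three lemmas.

**Lemma 2.1.** *For any $0<c_1\le c_2$ there are $r_0>0$ and $\Psi\ge0$ with $\sup_\gamma\int\Psi^2q_\gamma<\infty$ such that, for $\theta,\gamma\in\mathcal Y(c_1,c_2)$ with $|\theta-\gamma|\le r_0$,*

$$|q_\theta-q_\gamma-(\theta-\gamma)\cdot\nabla_\gamma q_\gamma|\le|\theta-\gamma|^2\,\Psi q_\gamma .$$

*Proof.* The parameter set is convex, and on it the first two $\gamma$-derivatives of $\log q_\gamma(u)$ are bounded by $K(1+|u|^2)$. Taylor's formula gives the inequality with $\Psi(u)=K(1+|u|^2)^2e^{Kr_0|u|^2}$, where $K$ does not depend on $r_0\le1$. Now take $r_0$ small. □

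The next lemma is a standard drift calculation (compare [9]).

**Lemma 2.2.** *The family (2.1) satisfies (c) with $V(x)=e^{\zeta|x|}$ for some $\zeta>0$. There are $K_*,c_*>0$ such that, for $R\ge1$ and $J=\lceil K_*R\rceil$,*

$$P_{\mathrm{Id}}^{2J+1}(x,A)\ge c_*\pi(A)\qquad\text{if }|x|\le2R,\ A\subset\{|z|\le2R\}.\tag{2.2}$$

*Proof.* Let $|x|\ge1$, $e=x/|x|$, $U\sim q_\gamma$ and $\Delta=|x+U|-|x|$. Then $\alpha(x,x+U)\Delta\le\psi(\Delta)$, where $\psi(v)=v\exp(-v_+)$ is 1-Lipschitz. Also $0\le\Delta-e\cdot U\le|U|^2/(2|x|)$. Hence, for $\zeta\le1$,

$$\frac{P_\gamma V(x)}{V(x)}-1\le\zeta E\psi(e\cdot U)+\frac{K\zeta}{|x|}+K\zeta^2 .$$

By symmetry, $E\psi(e\cdot U)=-\frac12E\big[|e\cdot U|(1-\exp(-|e\cdot U|))\big]$, which is bounded above by a negative constant uniformly in $e$ and $\gamma$. So the drift holds with $\zeta$ small and $C$ a large ball. The minorization follows from (1.2).

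By (1.3), we can choose $K_*$ so that $P_{\mathrm{Id}}^J(z,C)\ge\pi(C)/2$ for $|z|\le2R$. Minorization and reversibility give

$$P_{\mathrm{Id}}^{2J+1}(x,A)\ge\varepsilon\pi(C)\int_C\pi(dz)P^J_{\mathrm{Id}}(z,A)=\varepsilon\pi(C)\int_A\pi(dz)P^J_{\mathrm{Id}}(z,C)\ge\tfrac12\varepsilon\pi(C)^2\pi(A).\quad\square$$

Put $\Sigma_t=\mathrm{Id}+t(e_1e_2^T+e_2e_1^T)$, which lies in $\mathcal Y$ for small $t$, and let $Q_t=P_{\Sigma_t}$. Let $B_R$ be the unit ball centred at $Re_1$.

**Lemma 2.3.** *There are $\sigma>0$ and $0<v_1<v_2<\cdots$ with the following property. For every $M$ and all large $R$, with $T=\lfloor\sigma R\rfloor$, there are disjoint sets $W_1,\dots,W_M\subset\{|x|\le2R\}$ such that*

$$(Q_{t_1}\cdots Q_{t_k})(y,W_i)\ge1/2$$

*whenever $y\in B_R$, $T\le k\le2T$, all the $t_l$ lie in $[0,v_i/\sqrt R]$, and at least $T/2$ of them equal $v_i/\sqrt R$.*

*Proof.* Fix a smooth compactly supported $\Phi$ equal to $-x_2/x_1$ on $\{|x-e_1|\le1/2\}$, and put $\phi(x)=\Phi(x/R)$. Let $U\sim q_{\mathrm{Id}}$ and $|x/R-e_1|\le1/4$. By rotational symmetry $E[U\alpha(x,x+U)]$ is parallel to $x$, while $\nabla\phi(x)\cdot x=0$. The derivative of $q_{\Sigma_t}(u)$ at $t=0$ is $u_1u_2q_{\mathrm{Id}}(u)$. Taylor's formula for $\phi$ and Lemma 2.1 therefore give

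$$Q_t\phi(x)-\phi(x)=\frac tR\nabla\Phi(x/R)\cdot E[UU_1U_2\,\alpha(x,x+U)]+O\Big(\frac{t^2}R+\frac1{R^2}\Big).\tag{2.3}$$

Let $a(v)=\exp(-v_+)$ if $\beta=1$, and $a(v)=1_{\{v<0\}}$ if $\beta>1$. As $|x|\to\infty$, we have $\alpha(x,x+U)-a(U\cdot x/|x|)\to0$ in $L^2$. By rotational symmetry this is uniform in the direction of $x$. The function

$$G(\xi)=\nabla\Phi(\xi)\cdot E[UU_1U_2\,a(U\cdot\xi/|\xi|)]$$

is continuous near $e_1$, and $G(e_1)=-E[U_1a(U_1)]=:4c>0$. So there is $\eta\in(0,1/4)$ such that, for large $R$ and $t\ge0$, the main term of (2.3) lies in $[2ct/R,6ct/R]$ on $\Omega_R=\{|x-Re_1|\le\eta R\}$.

Set $\sigma=\eta/(4\sqrt d)$ and fix $v>0$. Let $Z$ start at $y$ and use the kernels $Q_{t_l}$, where the $t_l$ are as in the statement with $v_i=v$. The total length of its proposed increments has mean at most $2T\sqrt d\le\eta R/2$ and variance $O(R)$. Hence $Z$ stays in $\Omega_R$ with probability $1-o(1)$.

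Write $\sqrt R\,\phi(Z_k)$ as the sum of $\sqrt R\,\phi(y)=o(1)$, a drift part and a martingale part. If $Z$ stays in $\Omega_R$, then by (2.3) the drift part is within $o(1)$ of $[c\sigma v,12c\sigma v]$. The martingale part has variance at most $R\cdot2T\cdot KR^{-2}\le K$, with $K$ independent of $v$. By Chebyshev's inequality there is $v_1$ such that, for $v\ge v_1$, its modulus exceeds $c\sigma v/4$ with probability at most $1/4$. All these estimates are uniform in $y$, $k$ and the $t_l$. It remains to take $v_i=27^{i-1}v_1$ and

$$W_i=\{x\in\Omega_R:\ c\sigma v_i/2\le\sqrt R\,\phi(x)\le13c\sigma v_i\}.\quad\square$$

*Proof of Theorem 2.1.* Given $M$ and large $R$, define a *cycle* of $\ell=2J+1+3T$ transitions as follows.

1. Use $Q_0$ for $2J+1$ transitions.
2. Set $t=v_i/\sqrt R$ if the current state lies in $W_i$, and $t=0$ if it lies in none of these sets.
3. Use $Q_{t\chi_1},\dots,Q_{t\chi_{3T}}$, where $\chi_l=\min\{1,\,2l/T,\,(3T-l)/T\}$.

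A cycle begins and ends with the parameter $\mathrm{Id}$, and its parameter increments are at most $Kv_MR^{-3/2}$.

Suppose the cycle starts in $\{|x|\le2R\}$. Let $T\le k\le2T$ and $u_i=v_i/\sqrt R$. By (2.2), reversibility and Lemma 2.3, the probability of being in $B_R$ after $k$ transitions of part 3 is at least

$$\begin{aligned}c_*\sum_{i=1}^M\int_{W_i}\pi(dx)(Q_{u_i\chi_1}\cdots Q_{u_i\chi_k})(x,B_R)&=c_*\sum_{i=1}^M\int_{B_R}\pi(dy)(Q_{u_i\chi_k}\cdots Q_{u_i\chi_1})(y,W_i)\\&\ge\tfrac12c_*M\pi(B_R).\end{aligned}$$

Since $\ell\le KT$, the expected number of visits to $B_R$ in such a cycle is at least $c_0M\ell\pi(B_R)$, with $c_0>0$ independent of $M$ and $R$.

For $m=1,2,\dots$ take $M=m^3$, an integer $N=N_m>2N_{m-1}$, and $R=R_m=(\frac18\log N)^{1/\beta}$. By the hypothesis on $\delta_n$, we can choose $N$ so that Lemma 2.3 applies, all the parameters lie in $\mathcal Y$, and

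$$Kv_MR^{-3/2}\le\delta_N,\qquad v_M/\sqrt R\le1/m,\qquad\pi(B_R)\ge N^{-1/4},\qquad\ell\le N/6.$$

Run $\lfloor N/(2\ell)\rfloor$ consecutive cycles from time $\lceil N/2\rceil$. At times belonging to no cycle, use $\mathrm{Id}$. This scheme has the two stated properties of $\Gamma_n$.

Since $\sup_nEV(X_n)<\infty$, the expected proportion of the cycles of stage $m$ which start outside $\{|x|\le2R_m\}$ tends to zero. So, with probability tending to one, the conditional means of the cycles' visit counts sum to at least $c_0MN\pi(B_R)/4$. The sum of the conditionally centred counts has variance at most $N\ell=o\big((N\pi(B_R))^2\big)$. Hence, with probability tending to one, $B_{R_m}$ is visited at least $c_0m^3N_m\pi(B_{R_m})/5$ times by time $N_m$.

The function

$$g=\sum_{m\ge1}\frac{1_{B_{R_m}}}{m^2\,\pi(B_{R_m})}$$

is locally bounded and $\pi$-integrable, and $P(\bar g_{N_m}\ge c_0m/5)\to1$. □

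**Remark:** For $\beta=1$, the theorem applies to $\delta_n=(\log(n+2))^{-5/4}$. So the summability condition $\sum_n\delta_n/n<\infty$, familiar from strong laws for adaptive MCMC, does not give even the weak law on $L^1(\pi)$.

## 3 Finite Reference Measures

When $\lambda$ is finite, no rate of adaptation is needed.

**Theorem 3.1.** *Suppose (a) holds, $\lambda$ is finite, and $f_\gamma\le F<\infty$ for all $\gamma$. There is a constant $K$ such that, for every $g$ with $\pi(|g|)<\infty$:*

*(i) under any adaptive scheme, $\limsup_n|\bar g_n|\le K\pi(|g|)$ almost surely;*

*(ii) if (b) holds, then the WLLN holds;*

*(iii) if $D_n\to0$ almost surely, then the SLLN holds.*

We cut the path into tours by a form of Nummelin's splitting [11]. Regeneration was used for adaptive MCMC in [7] and [5], where adaptation is confined to regeneration times or to increasingly rare times. Here the parameter may change at every step.

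Let $0\le\tilde p_\gamma\le p_\gamma$ be jointly measurable, and put $\tilde P_\gamma(x,dy)=\tilde p_\gamma(x,y)\mu(x,dy)$. Using independent uniform variables, set $I_n=0$ with probability $(\tilde p_{\Gamma_{n-1}}/p_{\Gamma_{n-1}})(X_{n-1},X_n)$, and $I_n=1$ otherwise. Adjoin $I_1,\dots,I_n$ to $\mathcal G_n$. Then (1.1) still holds, and

$$P(X_n\in A,\ I_n=0\mid\mathcal G_{n-1})=\tilde P_{\Gamma_{n-1}}(X_{n-1},A).\tag{3.1}$$

Put $\mathcal H_n=\mathcal G_{n-1}\vee\sigma(I_n)$. The *tour at $n$* is the set

$$\{k\ge n:\ I_n=1,\ I_{n+1}=\dots=I_k=0\},$$

which is empty when $I_n=0$. The first lemma adapts Kolmogorov's truncation argument to tours.

**Lemma 3.1.** *For $n\ge n_0$ let $\mathcal T_n$ be a subset of the tour at $n$ with $\{k\in\mathcal T_n\}\in\mathcal G_k$, and put $S_n(f)=\sum_{k\in\mathcal T_n}f(X_k)$. Suppose that measurable functions $\omega_n,\omega\ge0$ satisfy $\sum_n\pi(\omega_n1_{\{\omega_n>\omega\}})<\infty$, and that for all measurable $f\ge0$,*

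$$E[S_n(f)^j\mid\mathcal H_n]\le\pi(f^j\omega_n),\qquad j=1,2.\tag{3.2}$$

*Let $\mathcal E$ be an event on which $I_n=1$ infinitely often and $\mathcal T_n$ is the whole tour for every $n\ge n_0$. Then, for each finite measurable $f\ge0$,*

$$\limsup_n\bar f_n\le\pi(f\omega)\quad\text{almost surely on }\mathcal E.\tag{3.3}$$

*Proof.* We may assume $\pi(f\omega)<\infty$. Put $A_n=\{f>n\}\cup\{\omega_n>\omega\}$ and $Y_n=S_n(f1_{A_n^c})$. By (3.2),

$$P(Y_n\ne S_n(f))\le ES_n(1_{A_n})\le\pi(\omega1_{\{f>n\}})+\pi(\omega_n1_{\{\omega_n>\omega\}}).$$

This is summable, so almost surely $Y_n=S_n(f)$ for all large $n$. Also $E[Y_n\mid\mathcal H_n]\le\pi(f\omega)$, and $\xi_n=Y_n-E[Y_n\mid\mathcal H_n]$ satisfies

$$\sum_n\frac{E\xi_n^2}{n^2}\le\pi\Big(\omega f^2\sum_{n\ge f\vee1}n^{-2}\Big)\le2\pi(f\omega).$$

We have $\xi_n=I_n\xi_n$. For $i<n$ the variable $I_n\xi_i$ is $\mathcal H_n$-measurable, because on $\{I_n=1\}$ the tour at $i$ has ended before $n$. Thus $(\xi_n)$ is a martingale difference sequence in its own filtration. Martingale convergence and Kronecker's lemma give $N^{-1}\sum_{n\le N}\xi_n\to0$ almost surely.

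On $\mathcal E$ all tours are finite. Apart from a fixed initial segment, the times up to $N$ are covered by $\mathcal T_{n_0},\dots,\mathcal T_N$. This proves (3.3). □

**Lemma 3.2.** *Suppose (a) or (c) holds, $D_n\to0$ almost surely, and (3.3) holds with $\pi(\omega)<\infty$. If $\pi(|g|(1+\omega))<\infty$, then $\bar g_n\to\pi(g)$ almost surely on $\mathcal E$.*

*Proof.* Under either condition there are measurable $u_N\le1$, tending to zero pointwise, with $\|P_\gamma^N(x,\cdot)-\pi\|\le u_N(x)$ for all $\gamma$. First let $|g|\le1$. Fix $N$ and put $g_{k,j}=P_{\Gamma_k}^{N-j-1}g$. Then

$$g(X_{k+N})-P^N_{\Gamma_k}g(X_k)=\sum_{j=0}^{N-1}\big[g_{k,j}(X_{k+j+1})-P_{\Gamma_k}g_{k,j}(X_{k+j})\big].$$

In the $j$-th bracket, replace $P_{\Gamma_k}g_{k,j}$ by $P_{\Gamma_{k+j}}g_{k,j}$. This changes it by at most $2(D_k+\dots+D_{k+j-1})$, and makes it a bounded martingale difference sequence in $k$. So the averages over $k$ of the left side tend to zero almost surely. By (3.3),

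$$\limsup_n|\bar g_n-\pi(g)|\le2\pi(u_N\omega)\quad\text{on }\mathcal E,$$

and the right side tends to zero as $N\to\infty$.

For general $g$, apply this to $g1_{\{|g|\le M\}}$, apply (3.3) to $|g|1_{\{|g|>M\}}$, and let $M\to\infty$. □

*Proof of Theorem 3.1.* As in [15, Lemma 4.8], condition (a) bounds the holding probabilities. Choose $N$ with $\|P_\gamma^N(x,\cdot)-\pi\|\le1/4$ for all $x$ and $\gamma$. If $\pi(\{x\})\le1/4$, then $p_\gamma(x,x)^N\le1/2$, so $p_\gamma(x,x)\le\eta:=2^{-1/N}$. Since $\lambda$ is finite and $w>0$, there is $c>0$ with

$$\rho:=\eta+F\lambda(w<c)<1.$$

Let $\tilde p_\gamma=p_\gamma$ at the pairs $(x,x)$ with $\pi(\{x\})\le1/4$, and at the pairs $x\ne y$ with $w(x)\vee w(y)<c$. Let $\tilde p_\gamma=0$ elsewhere. By (1.2), every $\tilde p_\gamma$ is bounded by the single symmetric function

$$\hat p(x,x)=\eta,\qquad\hat p(x,y)=\frac{F\,1_{\{w(x)\vee w(y)<c\}}}{w(x)\vee w(y)}\quad(x\ne y).$$

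The kernel $\hat P=\hat p\,\mu$ satisfies $\hat P(x,\mathcal X)\le\rho$. By symmetry, $\pi\hat P\le\rho\pi$.

The measure $(P_\gamma-\tilde P_\gamma)(x,\cdot)$ has mass at least $1-\rho$ and is bounded by $(F/c+4)\pi$. Hence $I_n=1$ infinitely often. Moreover, on $\{I_n=1\}$ the law of $X_n$ given $\mathcal H_n$ is at most $K_0\pi$, where $K_0=(F/c+4)/(1-\rho)$. Taking $\mathcal T_n$ to be the whole tour, we obtain from (3.1)

$$E[f(X_{n+j})1_{\{n+j\in\mathcal T_n\}}\mid\mathcal H_n]\le K_0\,\pi\hat P^jf\le K_0\rho^j\pi(f).$$

Summation and Minkowski's inequality give (3.2) with $\omega_n=\omega=K_0(1-\sqrt\rho)^{-2}$. Now (i) follows from Lemma 3.1, and (iii) from Lemma 3.2. For (ii), apply Theorem 1.1 to $g1_{\{|g|\le M\}}$ and (i) to the remainder, and let $M\to\infty$. □

**Remark:** The convention $w>0$ is no restriction in (ii) and (iii). The set $\{w>0\}$ is absorbing, and by Theorem 1.1 the chain enters it almost surely. One may then condition on $w(X_m)>0$ and argue from time $m$. For example, on $(0,1]$ with $w(x)=2x$, the function $x^{-3/2}$ is covered by Theorem 3.1 but not by Theorem 1.2.

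## 4 The SLLN For Adaptive Metropolis-Hastings Algorithms On Unbounded Spaces

Now $\lambda$ may be infinite and the proposal densities may be unbounded. Let $\mathcal Y$ be a Borel subset of $\mathbb R^{d'}$. We need the following condition, which holds for Gaussian random-walk proposals whatever the target (Lemma 4.3).

(d) [Smoothness] There are $r_0>0$ and, for each $\gamma$, measurable functions $s_\gamma:\mathcal X^2\to\mathbb R^{d'}$ and $H_\gamma:\mathcal X^2\to[0,\infty)$ such that

$$p_\theta\le p_\gamma\big\{1+(\theta-\gamma)\cdot s_\gamma+|\theta-\gamma|^2H_\gamma\big\}\qquad\text{if }|\theta-\gamma|\le r_0,$$

$$\int s_\gamma(x,y)P_\gamma(x,dy)=0,\qquad\sup_{x,\gamma}\int(|s_\gamma|^2+H_\gamma^2)(x,y)P_\gamma(x,dy)<\infty.$$

**Theorem 4.1.** *Suppose (c) and (d) hold.*

*(i) If $|\Gamma_{n+1}-\Gamma_n|\to0$ almost surely, then the SLLN holds for every $g$ such that $\pi(|g|V^a)<\infty$ for some $a>0$. In particular, it holds on $L^p(\pi)$ for every $p>1$.*

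*(ii) Suppose that $\pi\big(\exp\{\nu(\log V)^\beta\}\big)<\infty$ for some $\nu>0$ and $\beta\ge1$, and that*

$$|\Gamma_{n+1}-\Gamma_n|=O\big((\log n)^{-3/(2\beta)}\big)\quad\text{almost surely}.$$

*Then the SLLN holds for every $g$ with $\pi(|g|)<\infty$.*

**Remark:** Since $\pi(V)<\infty$, the choice $\beta=1$ is always allowed. The constant in $O(\cdot)$ may be random, and $\Gamma_n$ need not converge.

The proof has three steps.

**Step 1:** Over $L$ transitions, dominate the likelihoods of all parameter paths with increments at most $L^{-3/2}$ by that of one frozen chain. The cost is a factor with a bounded moment.

**Step 2:** Apply this bound to a tour read backwards in time. This gives (3.2) with weight $KV^{\kappa/L}$.

**Step 3:** Let $L$ grow with $n$, and use the lemmas of Section 3.

A reversed adaptive scheme anticipates the reversed path, so Step 1 has to hold for all parameter paths at once. The device of integrating a supremum of likelihoods is due to Shtarkov [14], in universal coding.

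### 4.1 Some Technical Results

In the construction of Section 3 take

$$\tilde p_\gamma(x,y)=p_\gamma(x,y)-\varepsilon1_{\{x\ne y,\ x,y\in C\}}.$$

This function is symmetric and at least $p_\gamma/2$. The kernel $\tilde P_\gamma(x,\cdot)$ has mass $1-\varepsilon_01_C(x)$, where $\varepsilon_0=\varepsilon\pi(C)$. On $\{I_n=1\}$, the law of $X_n$ given $\mathcal H_n$ is $\pi(\cdot\mid C)$. With $\tilde V=V+b/\varepsilon_0$,

$$\tilde P_\gamma\tilde V\le\rho_0V+b/\varepsilon_0\le\rho\tilde V,\qquad\rho=\frac{\rho_0+b/\varepsilon_0}{1+b/\varepsilon_0}<1.\tag{4.1}$$

By (3.1) and (4.1), $I_n=1$ infinitely often almost surely.

A *killed chain* moves according to kernels $\tilde P_\gamma$, with the missing mass sent to an absorbing point $\partial$. Functions on $\mathcal X$ are set to zero at $\partial$.

**Lemma 4.1.** *There is $K_1\ge1$ with the following property. Let $\gamma\in\mathcal Y$, and let $L\ge1$ be an integer with $\tau:=L^{-1/2}\le r_0/2$. There are measurable functions $\Lambda_l(z_0,\dots,z_l)$ of paths in $\mathcal X\cup\{\partial\}$, with $1=\Lambda_0\le\Lambda_1\le\dots\le\Lambda_L$, such that:*

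*(1) if $l\le L$, $|\theta_1-\gamma|\le\tau$ and $|\theta_{i+1}-\theta_i|\le\tau^3$ for $i<l$, then for every path in $\mathcal X$,*

$$\prod_{i=1}^l\tilde p_{\theta_i}(z_{i-1},z_i)\le\Lambda_l\prod_{i=1}^l\tilde p_\gamma(z_{i-1},z_i);$$

*(2) the killed chain $Z$ with kernel $\tilde P_\gamma$ satisfies $E_y\Lambda_L(Z)^{3/2}\le K_1$ for every starting point $y$.*

*Proof.* Let $s_i$ and $H_i$ be the values of $s_\gamma p_\gamma/\tilde p_\gamma$ and $H_\gamma p_\gamma/\tilde p_\gamma$ at $(z_{i-1},z_i)$. Set them to zero if $p_\gamma$ vanishes there or one of the points is $\partial$. Put $u_i=\theta_i-\gamma$, so that $|u_i|\le2\tau$. Since $\tilde p_\theta-\tilde p_\gamma=p_\theta-p_\gamma$, condition (d) gives

$$\tilde p_{\theta_i}(z_{i-1},z_i)\le\tilde p_\gamma(z_{i-1},z_i)\,(1+u_i\cdot s_i+4\tau^2H_i).$$

Along the killed chain, $s_i$ has conditional mean zero, and $|s_i|$ and $H_i$ have uniformly bounded conditional second moments.

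Let $m_i$ be the conditional mean of $s_i1_{\{|s_i|\le1/\tau\}}$. It is a function of $z_{i-1}$, and $|m_i|\le K\tau$. Define

$$d_i=s_i1_{\{|s_i|\le1/\tau\}}-m_i,\qquad y_i=2\tau|m_i|+2\tau|s_i|1_{\{|s_i|>1/\tau\}}+4\tau^2H_i .$$

Then $|d_i|\le2/\tau$, and the conditional means of both $y_i$ and $y_i^2$ are at most $K\tau^2$. Since $|u_i\cdot d_i|\le4$,

$$1+u_i\cdot s_i+4\tau^2H_i\le1+u_i\cdot d_i+y_i\le e^{u_i\cdot d_i}(1+e^4y_i).$$

Put $M_i=d_1+\dots+d_i$. Summation by parts and $L\tau^3=\tau$ give

$$\sum_{i\le l}u_i\cdot d_i=u_l\cdot M_l-\sum_{i<l}(u_{i+1}-u_i)\cdot M_i\le3\tau\max_{i\le l}|M_i|.$$

So (1) holds with

$$\Lambda_l=\exp\Big(3\tau\max_{i\le l}|M_i|\Big)\prod_{i\le l}(1+e^4y_i),$$

which does not depend on the $\theta_i$.

For $l=L$, the product has second moment at most $(1+K\tau^2)^L\le e^K$. Each coordinate of $\tau M$ is a martingale with increments bounded by 2 and conditional variances at most $K\tau^2$. Its exponential moment of any fixed real order $t$, at time $L$, is therefore at most $(1+K_t\tau^2)^L\le e^{K_t}$. By Doob's inequality, the exponential factor of $\Lambda_L$ is bounded in $L^6$. Hölder's inequality, with $\frac16+\frac12=\frac23$, gives (2). □

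**Lemma 4.2.** *There are constants $\kappa,K_2,L_0$ with the following property. Let $n\ge1$, let $L\ge L_0$ be an integer, and let $\mathcal T_n$ consist of those $k$ in the tour at $n$ for which*

$$|\Gamma_i-\Gamma_{i-1}|\le L^{-3/2}\quad\text{for all }n\le i\le k.$$

*Then (3.2) holds with $\omega_n=K_2V^{\kappa/L}$.*

*Proof.* Put $\tau=L^{-1/2}$ and $h=\tilde V^{1/9}$. We first prove that, for $f\ge0$,

$$E\Big[\sum_{k\in\mathcal T_n}f(X_k)\sum_{i=n}^k\frac{h(X_i)}{h(X_k)}\ \Big|\ \mathcal H_n\Big]\le K\pi(fV^{\kappa/L}).\tag{4.2}$$

We work conditionally on $\mathcal H_n$, on the event $\{I_n=1\}$. In particular $\Gamma_{n-1}$ is fixed.

*Reversing the path.* Fix $j\ge0$ and a measurable $F\ge0$ on $\mathcal X^{j+1}$. Condition successively on $\mathcal G_{n+j-1},\dots,\mathcal G_n$ using (3.1), and then use the symmetry of $\pi(dx)\mu(x,dy)$. This gives

$$\begin{aligned}&E\Bigg[\frac{F(X_{n+j},\dots,X_n)\,1_{\{I_{n+1}=\dots=I_{n+j}=0\}}}{\prod_{i=0}^{j-1}\tilde p_{\Gamma_{n+i}}(X_{n+i},X_{n+i+1})}\ \Bigg|\ \mathcal H_n\Bigg]\\&\qquad\le\frac1{\pi(C)}\int F(z_0,\dots,z_j)1_C(z_j)\,\pi(dz_0)\prod_{i=1}^j\mu(z_{i-1},dz_i).\end{aligned}\tag{4.3}$$

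The denominator is almost surely positive on the indicated event. By symmetry of $\tilde p_\gamma$, it equals $\prod_{i=1}^j\tilde p_{\theta_i}(z_{i-1},z_i)$, where $z_i=X_{n+j-i}$ and $\theta_i=\Gamma_{n+j-i}$. Note that $\theta_{j+1}=\Gamma_{n-1}$.

*Bounding the denominator.* Fix a maximal $\tau$-separated subset $\mathcal N$ of $\mathcal Y$. By comparison of volumes, a ball of radius $3\tau$ contains at most $7^{d'}$ of its points. Let $\Theta_m$ be the set of $\boldsymbol\gamma=(\gamma^1,\dots,\gamma^m)\in\mathcal N^m$ with

$$|\gamma^{l+1}-\gamma^l|\le3\tau\quad(l<m),\qquad|\gamma^m-\Gamma_{n-1}|\le3\tau .$$

This set is determined by $\Gamma_{n-1}$ and has at most $7^{d'm}$ elements.

For $\boldsymbol\gamma\in\Theta_m$, divide the transitions $1,\dots,mL$ into $m$ blocks of length $L$, and attach $\gamma^l$ to block $l$. Let $\Lambda_j^{\boldsymbol\gamma}$ be the product of the factors from Lemma 4.1 for the successive blocks, up to transition $j$. It is nondecreasing in $j$.

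Let $(m-1)L\le j<mL$. On $\{n+j\in\mathcal T_n\}$, choose $\gamma^l\in\mathcal N$ within $\tau$ of $\theta_{(l-1)L+1}$, for $1\le l\le m$. The sequence $\theta$ moves by at most $\tau$ in $L$ steps, so this choice lies in $\Theta_m$. By Lemma 4.1(1), the denominator in (4.3) is then at most

$$e_j(z_0,\dots,z_j)=\sum_{\boldsymbol\gamma\in\Theta_m}\Lambda^{\boldsymbol\gamma}_j\prod_{i=1}^j\tilde p_{\gamma^{\lceil i/L\rceil}}(z_{i-1},z_i).$$

Apply (4.3) with $F=e_j\,f(z_0)\sum_{i\le j}h(z_i)/h(z_0)$, and sum over $j$. The left side of (4.2) is at most

$$\frac1{\pi(C)}\sum_{m\ge1}\sum_{\boldsymbol\gamma\in\Theta_m}\int\pi(dy)f(y)\,E_y^{\boldsymbol\gamma}\big[\Lambda^{\boldsymbol\gamma}_{mL}\,N_C\,N_h\,1_{\{Z_{(m-1)L}\ne\partial\}}\big].\tag{4.4}$$

Here $Z$ is the killed chain started at $y$ which uses $\tilde P_{\gamma^l}$ in block $l$, and

$$N_C=\sum_{j=0}^{mL}1_C(Z_j),\qquad N_h=\sum_{j=0}^{mL}\frac{h(Z_j)}{h(y)}.$$

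*Summing over blocks.* We bound the four factors in the expectation.

- By the Markov property and Lemma 4.1(2), $\|\Lambda^{\boldsymbol\gamma}_{mL}\|_{3/2}\le K_1^m$.
- Each visit to $C$ is followed by killing with probability $\varepsilon_0$, so $\|N_C\|_9\le K$.
- By (4.1), $\|h(Z_j)\|_9\le\rho^{j/9}h(y)$, so $\|N_h\|_9\le K$.
- By (4.1), $P(Z_{(m-1)L}\ne\partial)\le\min\{1,\tilde V(y)\rho^{(m-1)L}\}$. If $\kappa/L\le1/9$, the $L^9$ norm of the indicator is therefore at most $\tilde V(y)^{\kappa/L}\rho^{\kappa(m-1)}$.

Choose $\kappa$ with $7^{d'}K_1\rho^\kappa\le1/2$, and put $L_0=\max\{1,9\kappa,4/r_0^2\}$. Since $\frac23+\frac39=1$, Hölder's inequality bounds (4.4) by

$$K\pi(f\tilde V^{\kappa/L})\sum_{m\ge1}(7^{d'}K_1)^m\rho^{\kappa(m-1)}\le K\pi(fV^{\kappa/L}).$$

This proves (4.2). Keeping only the term $i=k$ gives the first moment bound in (3.2).

*The second moment.* As in the Schur test,

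$$S_n(f)^2\le\sum_{\substack{i\le k\\i,k\in\mathcal T_n}}f(X_i)^2\frac{h(X_k)}{h(X_i)}+\sum_{\substack{i\le k\\i,k\in\mathcal T_n}}f(X_k)^2\frac{h(X_i)}{h(X_k)}.$$

The second sum is controlled by (4.2) applied to $f^2$. For the first, (4.1) and Jensen's inequality give $\tilde P_\gamma h\le\rho^{1/9}h$. Conditioning on $\mathcal G_i$ and using (3.1), we bound its conditional mean by $(1-\rho^{1/9})^{-1}E[S_n(f^2)\mid\mathcal H_n]$. The first moment bound finishes the proof. □

### 4.2 The Proof Of Theorem 4.1

*Proof.* By (d), for $|\theta-\gamma|\le r_0$,

$$\|P_\theta(x,\cdot)-P_\gamma(x,\cdot)\|=\int(p_\theta-p_\gamma)_+(x,y)\,\mu(x,dy)\le K|\theta-\gamma|.\tag{4.5}$$

So $D_n\to0$ almost surely in both parts.

(i) We may assume $a\le1$. Fix an integer $L\ge\max\{L_0,\kappa/a\}$. Lemma 4.2 gives (3.2) with $\omega_n=\omega=K_2V^a$, which is $\pi$-integrable. On the event

$$\mathcal E=\{|\Gamma_i-\Gamma_{i-1}|\le L^{-3/2}\text{ for all }i\ge n_0\},$$

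each $\mathcal T_n$ with $n\ge n_0$ is a whole tour. Lemmas 3.1 and 3.2 give the SLLN on $\mathcal E$, and the union of these events over $n_0$ has probability one. If $g\in L^p(\pi)$ with $1<p<\infty$, then $\pi(|g|V^{1-1/p})<\infty$ by Hölder's inequality.

(ii) Fix an integer $M\ge1$ and put $L_n=\lfloor(\log n)^{1/\beta}/M\rfloor$. Take $n_0$ so large that, for $n\ge n_0$,

$$L_n\ge L_0,\qquad\frac\kappa{L_n}\le\frac{2\kappa M}{(\log n)^{1/\beta}}\le\frac\nu2,\qquad4\log n\ge\nu .$$

Define $\mathcal T_n$ as in Lemma 4.2 with $L=L_n$. Then (3.2) holds with $\omega_n=K_2V^{\kappa/L_n}$. Let $\omega$ be the constant

$$\omega=K_2\exp\{2\kappa M(4/\nu)^{1/\beta}\}.$$

Where $\omega_n>\omega$, we have $\nu(\log V)^\beta>4\log n$, and in particular $\log V\ge1$. On that set,

$$\omega_n\le K_2\exp\{\tfrac\nu2(\log V)^\beta\}\le K_2n^{-2}\exp\{\nu(\log V)^\beta\}.$$

Hence $\sum_n\pi(\omega_n1_{\{\omega_n>\omega\}})<\infty$.

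Since $L_n$ is nondecreasing, each $\mathcal T_n$ with $n\ge n_0$ is a whole tour on the event

$$\mathcal E=\{|\Gamma_i-\Gamma_{i-1}|\le L_i^{-3/2}\text{ for all }i\ge n_0\}.$$

As $\omega$ is constant, Lemmas 3.1 and 3.2 give the SLLN on $\mathcal E$ for every $\pi$-integrable $g$. Finally, $L_i^{-3/2}\ge M^{3/2}(\log i)^{-3/(2\beta)}$, so the union of these events over $M$ and $n_0$ has probability one. □

### 4.3 The Answer To Question 2

**Lemma 4.3.** *Let $w$ be any probability density on $\mathbb R^d$, and let $\mathcal X=\{w>0\}$. The kernels with proposals $q_\gamma(y-x)$, $\gamma\in\mathcal Y(c_1,c_2)$, satisfy (d).*

*Proof.* Setting $\alpha(x,y)=0$ for $y\notin\mathcal X$, we have

$$p_\gamma(x,y)=\frac{q_\gamma(y-x)}{w(x)\vee w(y)}\quad(y\ne x),\qquad p_\gamma(x,x)=\int(1-\alpha(x,x+u))\,q_\gamma(u)\,du.$$

For $y\ne x$, let $s_\gamma(x,y)$ and $H_\gamma(x,y)$ be the values of $\nabla_\gamma\log q_\gamma$ and $\Psi$ at $y-x$. For $y=x$, average these two functions against the probability density proportional to $(1-\alpha(x,x+u))q_\gamma(u)$. If $p_\gamma(x,x)=0$, then $p_\theta(x,x)=0$ for all $\theta$, and we use the value zero.

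Since $\alpha$ does not depend on $\gamma$, Lemma 2.1 gives the inequality in (d). By construction, $s_\gamma$ and $H_\gamma$ are the conditional expectations of $\nabla_\gamma\log q_\gamma(U)$ and $\Psi(U)$ given the next state, where $U$ is the proposed increment. So $s_\gamma$ has mean zero, and Jensen's inequality bounds the second moments. □

**Corollary 4.4.** *Consider the family (2.1), and let $\delta_n>0$ be nonincreasing. The following are equivalent:*

*(1) $\delta_n=O\big((\log n)^{-3/(2\beta)}\big)$;*

*(2) every adaptive scheme with $|\Gamma_{n+1}-\Gamma_n|\le\delta_n$ satisfies the SLLN for every $\pi$-integrable $g$;*

*(3) every such scheme satisfies the WLLN for every $\pi$-integrable $g$.*

*Proof.* Lemmas 2.2 and 4.3 give (c) and (d) with $\log V=\zeta|x|$. The moment condition of Theorem 4.1(ii) holds when $\nu\zeta^\beta<1$, so (1) implies (2). Clearly (2) implies (3). By Theorem 2.1, (3) implies (1). □

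**Remark:** For the Gaussian target, $\beta=2$, the threshold is $(\log n)^{-3/4}$. The corollary shows that the rate in Theorem 4.1(ii) cannot be improved for any $\beta\ge1$. Necessity refers to the worst scheme obeying the bound, and our proof of it uses $d\ge2$.

### 4.4 Applications

The Adaptive Metropolis algorithm of Haario et al. [8] uses the proposal $N(X_n,\Gamma_n)$. After an initial period, $\Gamma_n=s_d\operatorname{cov}(X_0,\dots,X_n)+s_d\epsilon\,\mathrm{Id}$, with constants $s_d,\epsilon>0$. On $\mathbb R^d$ we use the recursive form of Saksman and Vihola [13], in which $\Gamma_0\ge s_d\epsilon\,\mathrm{Id}$ and

$$\Gamma_n=\frac n{n+1}\Gamma_{n-1}+\frac{s_d}{n+1}\big[(X_n-m_{n-1})(X_n-m_{n-1})^T+\epsilon\,\mathrm{Id}\big].\tag{4.6}$$

Here $m_n$ is the mean of $X_0,\dots,X_n$. No upper bound is imposed on $\Gamma_n$.

**Corollary 4.5.** *The Adaptive Metropolis algorithm satisfies the SLLN for every $g$ with $\pi(|g|)<\infty$ in each of the following cases:*

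*(1) $w$ is bounded and has bounded support;*

*(2) the algorithm is (4.6), $w$ is positive, bounded and differentiable on $\mathbb R^d$, and for some $p>1$,*

$$\lim_{|x|\to\infty}\frac{x\cdot\nabla\log w(x)}{|x|^p}=-\infty,\qquad\limsup_{|x|\to\infty}\frac{x\cdot\nabla w(x)}{|x|\,|\nabla w(x)|}<0 .$$

*Proof.* (1) Take $\mathcal X=\{w>0\}$ with Lebesgue measure, which is finite there. The parameters stay in some $\mathcal Y(c_1,c_2)$ and have increments $O(1/n)$, so $D_n\to0$ by Lemma 4.3 and (4.5). The proposal densities are bounded above and away from zero on $\mathcal X^2$. By (1.2), $P_\gamma(x,\cdot)\ge c\pi$ for some $c>0$, which gives (a). Theorem 3.1(iii) applies.

(2) We use two results of [13], both proved under these hypotheses. By their Theorem 10 and Remark 11, the SLLN holds for functions of polynomial growth, and $m_n$ and $\Gamma_n$ converge almost surely. By their Proposition 15, the drift inequality of (c) holds with $V\propto w^{-1/2}$ and $C$ compact, uniformly over each $\mathcal Y(c_1,c_2)$. We may enlarge $C$ to a ball, and the minorization then follows from (1.2).

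The SLLN for $|x|^4$ gives $|X_n|^2=o(\sqrt n)$. Hence $|\Gamma_{n+1}-\Gamma_n|=O(n^{-1/2})$ almost surely, by (4.6).

For a large integer $c_2$, consider the process which follows the algorithm until an update would leave $\mathcal Y(s_d\epsilon,c_2)$, and keeps its parameter fixed from then on. Theorem 4.1(ii), with $\beta=1$, applies to this process. It coincides with the algorithm on the event that $\Gamma_n\in\mathcal Y(s_d\epsilon,c_2)$ for all $n$. Since $\Gamma_n$ converges, the union of these events over $c_2$ has probability one. □

Case (1) strengthens [15, Corollary 4.12] from a weak to a strong law and removes the Lebesgue integrability of $g$. Case (2) replaces the growth conditions on $g$ in [13, Theorem 10] and [6, Theorem 2.10] by $\pi$-integrability alone.
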